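\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\St}{\mathfrak S}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\title{Log-Sobolev inequality by induction and Entanglement of Formation at a maximally entangled state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short self-contained proof of the sharp bound
$E_F(\rho)-E_F(\sigma)\le K_d(1-\Tr\rho\sigma)$ of Holevo and Shirokov. Here $\rho$ is a pure state with $d\ge2$ nonzero Schmidt coefficients, all equal, $\sigma$ is any state of the same finite or infinite-dimensional bipartite system, and $K_d$ is the log-Sobolev constant of the complete graph on $d$ vertices.

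The sharp log-Sobolev inequality behind this bound is proved in full. In place of the usual analysis of minimizers, we remove the largest coordinate and use induction. The step reduces to a one-variable inequality and the ordering: arithmetic mean $\le$ quadratic mean $\le$ maximum.

One comparison of singular values then gives the bound, its improved version, and its analogue for the von Neumann entropy at a normalized projector. We also show that, for the same pure states $\rho$, the constant $K_d$ stays optimal when $1-\Tr\rho\sigma$ is replaced by the trace distance.
\end{abstract}

\tableofcontents

\section{Introduction}

This note gives an elementary proof of two sharp estimates obtained by Holevo and Shirokov \cite{HS}. They control how far the von Neumann entropy and the Entanglement of Formation can fall below their values at a state with uniform positive spectrum and uniform Schmidt spectrum, respectively.

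Recall that the entropy of a state is $S(\sigma)=\Tr\eta(\sigma)$, where $\eta(t)=-t\ln t$ and $\eta(0)=0$. The Entanglement of Formation (EoF) \cite{BDSW} of a state of a bipartite system $AB$ is taken, as in \cite{HS}, to be
\begin{equation}\label{EF}
E_F(\sigma)=\inf_{\mu}\int S(\omega_A)\,\mu(d\omega),
\end{equation}
with $\mu$ running over the Borel probability measures on pure states whose barycenter is $\sigma$. The main result of \cite{HS} says that if $\rho$ is a maximally entangled state of Schmidt rank $d\ge2$, then
\begin{equation}\label{goal}
E_F(\rho)-E_F(\sigma)\le K_d(1-\Tr\rho\sigma)
\end{equation}
for all states $\sigma$, and that the best constant is
\begin{equation}\label{Kd}
K_2=2,\qquad K_d=\frac{d}{d-2}\ln(d-1)\quad(d\ge3).
\end{equation}

The difficulty of (\ref{goal}) lies in the sharp log-Sobolev inequality for the complete graph, which \cite{HS} quotes from Diaconis and Saloff-Coste \cite[Theorem A.1]{DSC}. Its usual proof is variational. One takes a minimizer, deals with the degenerate cases, deduces from the stationarity equations that its coordinates take at most two values, and solves the resulting problem for every possible multiplicity of these values. Holevo and Utkin \cite{HU} also use Lagrange multipliers for a family of inequalities containing this one.

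For two $d$-level systems, (\ref{goal}) follows as well, by twirling, from the formula for the EoF of isotropic states. Terhal and Vollbrecht \cite{TV} minimized the entropy at a fixed overlap with $\rho$, again by Lagrange multipliers, and the convex envelope they conjectured for this minimum was confirmed by Fei and Li-Jost \cite{FL}. Recently Fang \cite{Fang}, in proving a much stronger additivity theorem, recovered the minimum by differentiating a Schatten norm inequality. On that route, too, $K_d$ comes from the convex envelope.

The proof below needs no multivariable optimization and no convex envelope. Remove a coordinate $t$ from a nonnegative vector, and let $m$ and $r$ be the arithmetic and quadratic means of the others. By the two-point inequality, the entropy side of the log-Sobolev inequality drops by at most $K_d\frac{d-1}{d}(t-r)^2$. The variance side drops by exactly $\frac{d-1}{d}(t-m)^2$. If $t$ is the \emph{largest} coordinate, then
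\[
m\le r\le t,
\]
and induction goes through with the sharp constant.

Decomposing entropy and variance recursively is a standard way to estimate log-Sobolev constants, see \cite{JSTV,Salez}. The two-point inequality and the short calculation proving it are also known \cite{DSC,HU}. Our contribution is the observation that removing the largest coordinate makes the recursion lossless; we know of no earlier proof along these lines.

The passage to quantum states is shortened too. In \cite{HS} it uses an extension lemma for supporting functionals in the case of the EoF, and an auxiliary channel together with majorization in the case of the entropy. Here both cases follow from the fact that compressing a matrix does not increase its singular values. At the end we answer the question on the trace distance left open in \cite{HS}.

\section{Preliminaries}

All Hilbert spaces are separable, and $\St(\HH)$ is the set of states on $\HH$. The fidelity and the Bures distance are given by $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ and $\beta^2=2(1-\sqrt F)$, so that $1-F\le\beta^2$. We put $0\ln0=0$.

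Let $s_1(X)\ge s_2(X)\ge\dots$ be the singular values of a compact operator $X$, padded with zeros if necessary. Thus $\|X\|_1=\sum_i s_i(X)$ and $\|X\|_2^2=\sum_i s_i(X)^2$. We use two textbook facts \cite{Simon}:
\begin{equation}\label{facts}
s_i(PXQ)\le s_i(X),\qquad |\Tr TY|\le\|T\|\,\|Y\|_1,
\end{equation}
where $P,Q$ are orthogonal projectors, $T$ is bounded and $Y$ is of trace class.

For $0<p\le\frac12$ and $q=1-p$ define
\[
k(p)=\int_0^\infty\frac{ds}{s^2+s+pq},\qquad
g(p)=\sqrt{pq}\;k(p)=\int_0^\infty\frac{dw}{w^2+w/\sqrt{pq}+1},
\]
where $s=\sqrt{pq}\,w$. Since $pq$ increases with $p$, the function $k$ decreases and $g$ increases on $(0,\frac12]$. Factoring $s^2+s+pq=(s+p)(s+q)$ gives
\begin{equation}\label{k}
(q-p)\,k(p)=\ln q-\ln p,\qquad k(\tfrac12)=2.
\end{equation}
In particular, $K_d=k(1/d)$ increases with $d$.

The next lemma is the two-point inequality of \cite{DSC}. Its proof is essentially that of \cite[Proposition 1]{HU}.

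\begin{lemma}\label{two}
Let $0<p\le\frac12$, $0\le u\le1$, $q=1-p$ and $v=1-u$. Then
\[
u\ln\frac up+v\ln\frac vq\le k(p)\bigl(\sqrt{uq}-\sqrt{vp}\bigr)^2 .
\]
\end{lemma}

\emph{Proof.} The right side minus the left side is
\[
G(u)=\eta(u)+\eta(v)-2g(p)\sqrt{uv}+u\,[\,qk(p)+\ln p\,]+v\,[\,pk(p)+\ln q\,].
\]
The two brackets are equal by (\ref{k}), so the last two terms add up to a constant. Hence $G(u)=G(1-u)$, and for $0<u<\frac12$
\[
G'(u)=\ln\frac vu-g(p)\frac{v-u}{\sqrt{uv}}=\frac{v-u}{\sqrt{uv}}\,\bigl(g(u)-g(p)\bigr).
\]
This has the sign of $u-p$. Therefore $G\ge G(p)=0$. $\Box$

\section{Main results}

\subsection{The log-Sobolev inequality by induction}

For a vector $x\in\R_+^d$ with Euclidean norm $\|x\|$ put
\[
D_d(x)=\sum_{i=1}^d x_i^2\ln x_i^2-\|x\|^2\ln\frac{\|x\|^2}{d},\qquad
V_d(x)=\|x\|^2-\frac1d\Bigl(\sum_{i=1}^d x_i\Bigr)^2 .
\]
These are $d$ times the entropy functional of $x^2$ and $d$ times the variance of $x$ under the uniform measure. Both are homogeneous of degree two. In this notation the inequality of Diaconis and Saloff-Coste reads as follows.

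\begin{proposition}\label{LS}
For $d\ge2$ and all $x\in\R_+^d$,
\begin{equation}\label{ls}
D_d(x)\le K_dV_d(x).
\end{equation}
The constant $K_d$ is optimal. For $d\ge3$ equality holds at the unit vector
\begin{equation}\label{xstar}
x^*=\frac{(d-1,1,\dots,1)}{\sqrt{d(d-1)}} .
\end{equation}
\end{proposition}

\emph{Proof.} As $D_1=V_1=0$, the induction can start at $d=1$ with $K_1=0$. Let $d\ge2$. We may assume that $\|x\|=1$ and $x=(t,y)$, where $t$ is the largest coordinate and $y\in\R_+^{d-1}$. The means
\[
m=\frac1{d-1}\sum_i y_i,\qquad r=\Bigl(\frac1{d-1}\sum_i y_i^2\Bigr)^{1/2}
\]
satisfy $m\le r\le t$. Lemma \ref{two} with $p=1/d$, $u=t^2$ and $v=(d-1)r^2$ gives
\begin{align*}
D_d(x)-D_{d-1}(y)&=t^2\ln(dt^2)+(d-1)r^2\ln(dr^2)\\
&\le K_d\,\tfrac{d-1}{d}\,(t-r)^2\\
&\le K_d\,\tfrac{d-1}{d}\,(t-m)^2=K_d\bigl(V_d(x)-V_{d-1}(y)\bigr),
\end{align*}
where both equalities are obtained by expanding the definitions. Adding $D_{d-1}(y)\le K_{d-1}V_{d-1}(y)\le K_dV_{d-1}(y)$ proves (\ref{ls}).

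For $d\ge3$ we have $D_d(x^*)=\frac{d-2}{d}\ln(d-1)$ and $V_d(x^*)=(\frac{d-2}{d})^2$, with ratio $K_d$. For $d=2$ take $x_1^2=\frac12+\varepsilon$ and $x_2^2=\frac12-\varepsilon$. Then $D_2(x)=2\varepsilon^2+O(\varepsilon^4)$ and $V_2(x)=\varepsilon^2+O(\varepsilon^4)$, so the ratio tends to $2$ as $\varepsilon\to0$. $\Box$\medskip

At $x=(1,0,\dots,0)$ inequality (\ref{ls}) says that $\ln d\le K_d(1-1/d)$. Hence
\[
a\doteq K_d-\ln d>0 .
\]

All the quantum bounds come from the following matrix form of (\ref{ls}). The idea of compressing to the support of the reference state and using the homogeneous entropy is taken from \cite[Lemma 5]{HS}.

\begin{lemma}\label{mat}
Let $X$ be an operator between Hilbert spaces with $\|X\|_2=1$, and let $Y=PXQ$, where $P,Q$ are orthogonal projectors and $\rank P=d\ge2$. Then
\[
S(XX^*)\ge\frac{K_d}{d}\,\|Y\|_1^2-a\,\|Y\|_2^2 .
\]
\end{lemma}

\emph{Proof.} The continuous function
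\[
H(x)=\sum_{i=1}^d\eta(x_i^2)-\eta(\|x\|^2)=\|x\|^2\ln d-D_d(x)
\]
on $\R_+^d$ is nondecreasing in each variable, since $\partial_iH=2x_i\ln(\|x\|^2/x_i^2)\ge0$ for $x_i>0$. Let $x$ and $y$ consist of the first $d$ singular values of $X$ and $Y$. Using in turn that $\eta\ge0$ on $[0,1]$, that $y_i\le x_i$ by (\ref{facts}), and (\ref{ls}), we get
\[
S(XX^*)\ge H(x)\ge H(y)\ge\frac{K_d}{d}\Bigl(\sum_{i=1}^d y_i\Bigr)^2-a\|y\|^2 .
\]
This is the claim, because $\rank Y\le d$. $\Box$

\subsection{Semicontinuity bound for the von Neumann entropy}

We first recover \cite[Proposition 1]{HS}. It is not needed for the EoF.

\begin{proposition}\label{ent}
Let $\rho=\frac1d\sum_{i=1}^d|\phi_i\rangle\langle\phi_i|$, where $d\ge2$ and $\phi_1,\dots,\phi_d$ are orthonormal vectors in a space $\HH$ of finite or infinite dimension. Every $\sigma\in\St(\HH)$ satisfies
\[
S(\rho)-S(\sigma)\le K_d\bigl(1-F(\rho,\sigma)\bigr)\le K_d\,\beta^2(\rho,\sigma).
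\]
The constant in the first inequality is optimal. For $d\ge3$ this inequality is an equality at $\sigma=\sum_i(x_i^*)^2|\phi_i\rangle\langle\phi_i|$.
\end{proposition}

\emph{Proof.} Apply Lemma \ref{mat} with $X=\sqrt\sigma$, $P=d\rho$ and $Q=I$. Here $\|Y\|_1^2=dF(\rho,\sigma)$ and $\|Y\|_2\le1$, so $S(\sigma)\ge K_dF(\rho,\sigma)-a$. As $S(\rho)=K_d-a$, this is the first inequality. The second is $1-F\le\beta^2$.

If $x\in\R_+^d$ is a unit vector and $\sigma=\sum_ix_i^2|\phi_i\rangle\langle\phi_i|$, then $S(\rho)-S(\sigma)=D_d(x)$ and $1-F(\rho,\sigma)=V_d(x)$. So the remaining claims follow from Proposition \ref{LS}. $\Box$

\subsection{Semicontinuity bound for the EoF}

We now come to the main result of \cite{HS}, which is Proposition 2 there.

\begin{proposition}\label{main}
Let $\{\varphi_i\}_{i=1}^d$ and $\{\psi_i\}_{i=1}^d$, $d\ge2$, be orthonormal systems in spaces $\HH_A$ and $\HH_B$ of finite or infinite dimension, and let
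\begin{equation}\label{rho}
\rho=|\Omega\rangle\langle\Omega|,\qquad \Omega=\frac1{\sqrt d}\sum_{i=1}^d\varphi_i\otimes\psi_i .
\end{equation}
Every $\sigma\in\St(\HH_{AB})$ satisfies
\begin{equation}\label{bound}
E_F(\rho)-E_F(\sigma)\le K_d(1-\Tr\rho\sigma)\le K_d\,\frac{\|\rho-\sigma\|_1}{2}.
\end{equation}
Moreover,
\[
\sup_{\sigma\ne\rho}\frac{E_F(\rho)-E_F(\sigma)}{1-\Tr\rho\sigma}=K_d,
\]
and for $d\ge3$ the pure state with vector $\sum_ix_i^*\,\varphi_i\otimes\psi_i$, where $x^*$ is given by (\ref{xstar}), attains the supremum.
\end{proposition}

\begin{remark}
Since $\rho$ is pure, $\Tr\rho\sigma=F(\rho,\sigma)$. So (\ref{bound}) also gives the bounds $K_d(1-F(\rho,\sigma))$ and $K_d\beta^2(\rho,\sigma)$ of \cite[Corollary 4]{HS}.
\end{remark}

\emph{Proof of Proposition \ref{main}.} Let $P_\rho$ be the projector onto $\supp\rho_A\otimes\supp\rho_B$, and complete the two systems to orthonormal bases. Let $\omega$ be a pure state with unit vector $\sum_{i,j}X_{ij}\,\varphi_i\otimes\psi_j$, and let $Y$ be the upper left $d\times d$ block of the matrix $X$. Then
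\[
\omega_A=XX^*,\qquad \Tr P_\rho\omega=\|Y\|_2^2,\qquad
\Tr\rho\omega=\frac{|\Tr Y|^2}{d}\le\frac{\|Y\|_1^2}{d}.
\]
By Lemma \ref{mat}, $S(\omega_A)\ge K_d\Tr\rho\omega-a\Tr P_\rho\omega$. The right side is a bounded linear functional of $\omega$. Integrating against any measure $\mu$ in (\ref{EF}) therefore gives
\begin{equation}\label{support}
E_F(\sigma)\ge K_d\Tr\rho\sigma-a\Tr P_\rho\sigma .
\end{equation}
Since $\Tr P_\rho\sigma\le1$ and $E_F(\rho)=\ln d=K_d-a$, the first inequality in (\ref{bound}) follows. The second follows from (\ref{facts}), because $1-\Tr\rho\sigma=\Tr\bigl[(\rho-\frac12I)(\rho-\sigma)\bigr]$ and $\|\rho-\frac12I\|=\frac12$.

For a unit vector $x\in\R_+^d$, the pure state $\sigma_x$ with vector $\sum_ix_i\,\varphi_i\otimes\psi_i$ has
\begin{equation}\label{test}
E_F(\rho)-E_F(\sigma_x)=D_d(x),\qquad 1-\Tr\rho\sigma_x=V_d(x).
\end{equation}
The claims about the supremum now follow from Proposition \ref{LS}. $\Box$

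\subsection{The improved bound and optimality for the trace distance}

Part (i) below is \cite[Proposition 8]{HS}. Part (ii) answers the open question with which \cite{HS} ends. It can also be read off from the formula for isotropic states \cite{TV,FL}. Our direct argument is a finite version of the twirling used in \cite{TV}.

\begin{proposition}\label{imp}
Let $\rho$ be the state (\ref{rho}) and let $P_\rho^\perp=I-P_\rho$.

\emph{(i)} Every $\sigma\in\St(\HH_{AB})$ satisfies
\begin{equation}\label{improved}
\begin{aligned}
E_F(\rho)-E_F(\sigma)&\le K_d(1-\Tr\rho\sigma)-a\Tr P_\rho^\perp\sigma\\
&\le K_d\,\frac{\|\rho-\sigma\|_1}{2}-a\Tr P_\rho^\perp\sigma .
\end{aligned}
\end{equation}
The ratio of the left side to the right side of the first inequality has supremum $1$ over $\sigma\ne\rho$. For $d\ge3$ it is attained at $\sigma_{x^*}$.

\emph{(ii)} The coefficient $K_d$ of the trace distance in (\ref{bound}) and (\ref{improved}) cannot be lowered:
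\[
\sup_{\sigma\ne\rho,\ \Tr P_\rho^\perp\sigma=0}\;
\frac{E_F(\rho)-E_F(\sigma)}{\frac12\|\rho-\sigma\|_1}=K_d .
\]
For $d\ge3$ this supremum is attained.
\end{proposition}

\emph{Proof.} (i) The first inequality is a rearrangement of (\ref{support}), and the second comes from (\ref{bound}). The right side of the first is positive for $\sigma\ne\rho$, as $P_\rho^\perp\le I-\rho$ and $a<K_d$. Sharpness follows from (\ref{test}), since $\Tr P_\rho^\perp\sigma_x=0$.

(ii) For a unit vector $x\in\R_+^d$ put $c=d^{-1/2}\sum_ix_i$ and average over cyclic shifts of the coordinates:
\[
\bar\sigma=\frac1d\sum_{j=1}^d|\xi_j\rangle\langle\xi_j|,\qquad
\xi_j=\sum_{i=1}^dx_{i+j}\,\varphi_i\otimes\psi_i,
\]
with $i+j$ taken modulo $d$. Clearly $\Tr P_\rho^\perp\bar\sigma=0$. We have $\langle\xi_j|\Omega\rangle=c$ and $\frac1d\sum_j\xi_j=c\,\Omega$, so $\bar\sigma\Omega=c^2\Omega$. Thus $\bar\sigma-c^2\rho$ is a positive operator of trace $1-c^2$ whose support is orthogonal to $\Omega$, and
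\[
\tfrac12\|\rho-\bar\sigma\|_1=1-c^2=V_d(x).
\]
Each $\xi_j$ has marginal entropy $\ln d-D_d(x)$, so (\ref{EF}) gives $E_F(\rho)-E_F(\bar\sigma)\ge D_d(x)$. By Proposition \ref{LS} the supremum is at least $K_d$, and by (\ref{bound}) it is at most $K_d$. For $d\ge3$ it is attained by taking $x=x^*$. $\Box$

\end{document}
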